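\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remk}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sU}{\mathsf{U}}

\begin{document}
\title{How Much Rank Can an Ensemble of Matrices with Dependently Scaled Rows Lose?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concatenation of $K$ matrices whose rows are scaled by coefficients with a joint density loses rank only by crowding into a sparse (coordinate) subspace. We ask what remains of this criterion when the coefficients within a matrix are dependent, for example when they are the powers of one random frequency offset. Assume only that different matrices are scaled independently. Up to normalization and closure, we determine all possible joint values of the numbers of columns, the expected rank $r$, and the best upper bound $\rho$ on $r$ that a fixed subspace provides. In particular $r\ge(1-(1-1/K)^K)\rho$, and the constant is sharp. Frequency offsets realize the whole range, and for them $\rho$ is the sparse-subspace bound.

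We apply the result to linear schemes for topological interference management with an independent offset on each link. The topologies that allow half a degree of freedom (DoF) per user are the same as under fast fading. For cells joined by exclusive alignment pairs we find the whole linear DoF region. It is given by Edmonds' blossom inequalities with a square-root correction, and it need not be a polytope. In a nine-user example the linear symmetric DoF is $7/15$, against $4/9$ under fast fading. The value $7/15$ also holds for widely linear schemes under i.i.d.\ phase fading.
\end{abstract}

\section{Introduction}

Suppose that $K$ users choose matrices $B_1,\ldots,B_K$, where $B_i$ is $n\times m_i$ with independent columns, and that a destination observes
\[
B_D=[\Lambda_1B_1\quad\Lambda_2B_2\quad\cdots\quad\Lambda_KB_K]
\]
for random diagonal matrices $\Lambda_i$. Naderializadeh, El Gamal and Avestimehr \cite{source} determined the rank of $B_D$ when all $Kn$ diagonal entries have a joint density. Rank is then lost for one reason only: the column spans place too many dimensions in some coordinate subspace. Our question is the following. If the entries of each $\Lambda_i$ are dependent, how much further can a careful design reduce the rank?

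The question arises in wireless networks, where $B_i$ is a precoder and the diagonal of $\Lambda_i$ lists the gains of a link over $n$ time slots. A line-of-sight link with an unknown Doppler shift has gains proportional to $1,z,\ldots,z^{n-1}$ for a single random number $z$. A link with an unknown delay has the same form across subcarriers. The gains of such a link change in every slot, but they are far from having a joint density.

If each $B_i$ is a single column, these offsets cause no extra loss, because different terms of a minor carry different monomials in $z_1,\ldots,z_K$. With two columns per user the terms can cancel. The column spans may then meet for every value of the offsets, in a direction that moves with the offsets and is not explained by any fixed subspace (Example~\ref{ex:small}).

In this paper we find the exact extent of this effect. We compare the expected rank $r$ with the best upper bound $\rho$ obtainable from a fixed subspace, and we characterize the possible normalized values of $(m_1,\ldots,m_K,r,\rho)$ over all laws of independent scalings. The characterization says that no ensemble is worse than random scheduling, in which each user occupies each slot independently with a suitable probability. A single offset per user already attains every possible value in the limit.

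The proof has four steps. We first identify $\rho$ with the sparse-subspace bound whenever the laws have a mild symmetry, using a submodularity argument of the kind in \cite{abrs}. We then change coordinates so that the expected projections onto the column spans are balanced. This follows the scaling method used for Brascamp--Lieb inequalities \cite{bcct} and shrunk subspaces \cite{fsg}. Next, Lieb's concavity theorem, in the form given by Tropp \cite{lieb,tropp}, reduces the problem to scalars. Finally, a construction based on the digits of the slot index shows that the scalar bounds are attained. Digit constructions of a similar kind appear in protocol sequences for the collision channel \cite{massey} and in alignment for line-of-sight channels \cite{grokop}.

Two earlier inequalities are close to ours. The correlation-gap argument for submodular functions \cite{ccpv} is the standard source of the constant $1-1/e$, and we claim no novelty for that number. Our applications need the sharp bounds for fixed $K$ and given dimensions, which that argument does not supply. Second, Lin, and independently B\'enard and He, proved that $\dim(g\mathcal U\cap\mathcal W)\le\dim\mathcal U\cdot\dim\mathcal W/n$ for generic $g$ in a connected algebraic group acting irreducibly in dimension $n$, with equality for tensor products \cite[Theorem 1.7, Remarks 1.8 and 1.10]{lin}. Diagonal groups are as reducible as possible, and our theorem assumes neither irreducibility nor a group.

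We apply the result to topological interference management, where transmitters know only which links are present. With constant channels, linear schemes for this problem correspond to index codes \cite{jafar}. Fast fading was studied in \cite{topology,gou}, and the topologies that allow half a linear DoF per user were characterized in \cite{source}. Davoodi and Jafar \cite{dj} then proved converses for arbitrary codes when the gains have bounded densities. It is known that correlated gains can enable blind alignment when different links have different coherence patterns \cite{blind}. In our setting all links have the same law up to a constant factor.

We first show that frequency offsets leave the list of half-DoF topologies unchanged. We then determine the entire linear DoF region under offsets for a class of networks with exclusive alignment sets. The region can be strictly larger than under fast fading, and it can have a curved boundary. On odd rings the gain in symmetric DoF survives under memoryless phase fading, provided that transmitters may conjugate their symbols, as in asymmetric complex signaling \cite{cjw}. All our DoF converses are for linear or widely linear schemes.

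\section{Problem Formulation and Main Result}

An \emph{ensemble} consists of matrices $B_i\in\C^{n\times m_i}$ of full column rank and independent random invertible $n\times n$ matrices $\Lambda_i$, $i\in[K]$. The laws of the $\Lambda_i$ are arbitrary. Our interest is in diagonal matrices, but Theorem~\ref{thm:main} does not require this.

\textbf{Notation:} As in \cite{source}, $\cB_i$ is the column span of $B_i$, and the \emph{sparse subspace} $\cS_J$ consists of the vectors supported on a set $J$ of rows. We put $\cV_i=\Lambda_i\cB_i$. A \emph{row basis} of $B_i$, or of $\cB_i$, is a set of $m_i$ linearly independent rows. A subspace is \emph{MDS} if every set of rows of the right size is a row basis. Vandermonde matrices give MDS subspaces of every dimension. We write $\triangle$ for symmetric difference and $[x]^+=\max(x,0)$.

The two quantities to be compared are
\begin{equation}\label{eq:rho}
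r=\E\rank B_D,\qquad
\rho=\min_{\cS\subseteq\C^n}\Big\{\dim\cS+\sum_{i=1}^K\big(m_i-\E\dim(\cS\cap\cV_i)\big)\Big\},
\end{equation}
where $\cS$ ranges over deterministic subspaces. Counting dimensions modulo $\cS$ shows that $r\le\rho$. For diagonal $\Lambda_i$, restricting the minimum to sparse subspaces gives
\begin{equation}\label{eq:sparse}
\rho_{\rm sp}=\min_J\Big\{|J|+\sum_{i=1}^K\big(m_i-\dim(\cS_J\cap\cB_i)\big)\Big\}.
\end{equation}
In the min--max form supplied by the matroid union theorem, the result of \cite{source} says that $\rank B_D=\rho_{\rm sp}$ almost surely when the diagonal entries have a joint density.

An \emph{offset ensemble} is one with $\Lambda_i=\Lambda(z_i)$, where
\[
\Lambda(z)=\diag(1,z,\ldots,z^{n-1})
\]
and the $z_i$ are independent and uniform on the unit circle. A nonzero polynomial almost surely does not vanish at independent nonatomic random variables. Hence the rank of an offset ensemble almost surely equals its maximum over all offsets. For the same reason, $r$ and $\rho$ are unchanged if the $z_i$ have any other nonatomic laws, even on very short arcs.

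\begin{defn}
The scalings are \emph{separating} if they are diagonal and there is a fixed invertible diagonal matrix $D$ with distinct entries such that $D\Lambda_i$ has the same law as $\Lambda_i$ for every $i$.
\end{defn}

Uniform offsets are separating, with $D=\Lambda(e^{2\pi\sqrt{-1}/n})$. So are i.i.d.\ uniform phases, i.i.d.\ Rayleigh gains, and any invertible diagonal scalings multiplied by independent uniform offsets.

The \emph{profile} of an ensemble is the vector $(m_1,\ldots,m_K,r,\rho)/n$. For $x\in[0,1]^K$ let
\[
\sL(x)=1-\prod_{i=1}^K(1-x_i),\qquad \sU(x)=\min\Big(1,\sum_{i=1}^Kx_i\Big),
\]
and define the compact set
\[
\mathcal A_K=\{(x,a,b):x\in[0,1]^K,\ \sL(x)\le a\le b\le\sU(x)\}.
\]

\begin{thm}\label{thm:main}
For a vector $\xi\in\mathbb R^{K+2}$, the following statements are equivalent.
\begin{itemize}
\item[(C1)] $\xi$ is a limit of profiles of ensembles.
\item[(C2)] $\xi$ is a limit of profiles of offset ensembles.
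\item[(C3)] $\xi$ lies in the convex hull of $\mathcal A_K$.
\end{itemize}
Moreover, $\rho=\rho_{\rm sp}$ whenever the scalings are separating.
\end{thm}

\begin{cor}\label{cor:bounds}
Every ensemble satisfies
\begin{equation}\label{eq:ratio}
\Big(1-\big(1-\tfrac1K\big)^K\Big)\rho\le r\le\rho .
\end{equation}
When $K=2$, it also satisfies
\begin{equation}\label{eq:two}
\rho-r\le\sqrt{(r-m_1)(r-m_2)} .
\end{equation}
For every $K$, an offset ensemble with $n=K^K$ attains the lower bound in \eqref{eq:ratio}. Offset ensembles with $\rho=m_1+m_2=n$ attain \eqref{eq:two} for every rational value of $m_1/n\in[0,1]$.
\end{cor}

\begin{ex}\label{ex:small}
Let $K=2$, $n=4$, and
\[
B_1=\begin{bmatrix}1&1&0&0\\0&0&1&1\end{bmatrix}^T,\qquad
B_2=\begin{bmatrix}1&0&1&0\\0&1&0&1\end{bmatrix}^T.
\]
The row bases $\{1,4\}$ and $\{2,3\}$ are disjoint, so scalings with a joint density give rank $4$. With offsets, both $\cV_1$ and $\cV_2$ contain $(1,z_1,z_2^2,z_1z_2^2)^T$. Here $r=3$ and $\rho=4$, and both inequalities of Corollary~\ref{cor:bounds} are tight.
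\end{ex}

\begin{remk}
For separating scalings, \eqref{eq:ratio} says that dependence among the rows costs less than a fraction $1/e$ of the rank predicted in \cite{source}. Some symmetry is needed for this conclusion. If $\Lambda_i=I$ and all $\cB_i$ are the same MDS subspace of dimension $n/K$, then $r=\rho=n/K$ but $\rho_{\rm sp}=n$.
\end{remk}

\begin{remk}
Theorem~\ref{thm:main} gives the exact range of the rank over all designs. It is not a formula for the rank of an individual design.
\end{remk}

\section{Proof of the Main Result}

Step 1 identifies $\rho$. Steps 2 and 3 show that (C1) implies (C3), and Step 4 shows that (C3) implies (C2). The implication from (C2) to (C1) is immediate.

\subsection{Step 1: Reduction to Sparse Subspaces}

\begin{lem}\label{lem:sparse}
The minimum in \eqref{eq:rho} is attained. If the scalings are separating, then $\rho=\rho_{\rm sp}$.
\end{lem}

\begin{proof}
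Let $\phi(\cS)$ be the expression minimized in \eqref{eq:rho}. Matrix rank is lower semicontinuous, so by Fatou's lemma $\phi$ is lower semicontinuous on each Grassmannian. Compactness gives a minimizer.

For any subspaces $\cS,\cS',\cV$,
\[
\dim((\cS+\cS')\cap\cV)+\dim(\cS\cap\cS'\cap\cV)\ge\dim(\cS\cap\cV)+\dim(\cS'\cap\cV).
\]
Hence $\phi(\cS+\cS')+\phi(\cS\cap\cS')\le\phi(\cS)+\phi(\cS')$, and the sum of two minimizers is a minimizer. There is therefore a unique largest minimizer. For separating scalings $\phi(D\cS)=\phi(\cS)$, so this minimizer is invariant under $D$. Since $D$ has distinct diagonal entries, its invariant subspaces are sparse.
\end{proof}

We will also use the following bound, valid for any row bases $X_i$ of the $B_i$:
\begin{equation}\label{eq:bases}
|X_1\cup\cdots\cup X_K|\le\rho_{\rm sp}.
\end{equation}
Indeed, the rows of $B_i$ outside $J$ have rank $m_i-\dim(\cS_J\cap\cB_i)$, and this number bounds $|X_i\setminus J|$.

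\subsection{Step 2: Balancing the Expected Projections}

Put
\[
\delta=\sum_i m_i-\rho=\max_{\cS}\Big\{\sum_i\E\dim(\cS\cap\cV_i)-\dim\cS\Big\}.
\]
For an invertible matrix $A$, let $P_i^A$ be the orthogonal projection onto $A\cV_i$, and let $M_A=\sum_i\E P_i^A$.

\begin{lem}\label{lem:balance}
For every $\epsilon>0$ there is an invertible $A$ such that $\tr\big(\Pi(M_A-I)\big)\le\delta+\epsilon$ for every orthogonal projection $\Pi$.
\end{lem}

Let the columns of $Q_i$ be the orthonormal basis of $\cV_i$ obtained from $\Lambda_iB_i$ by the Gram--Schmidt process, and define
\[
f(A)=\sum_i\E\log\det(Q_i^*A^*AQ_i)-\log\det(A^*A).
\]
The integrands are bounded for each $A$, and $f(I)=0$. The next claim is proved in Appendix~\ref{app:slope}.

\begin{claim}\label{claim:slope}
If $\lambda_k\to\infty$ and $e^{-\lambda_k}I\preceq A_k^*A_k\preceq I$, then $\liminf_k f(A_k)/\lambda_k\ge-\delta$.
\end{claim}

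\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Suppose that every $A$ has a projection $\Pi$ violating the inequality. Fix $\eta>0$ with $\eta\sum_im_i\le\epsilon$, and put $A'=e^{-\eta\Pi/2}A$. Write $AQ_i=Q_i'T_i$, where $Q_i'$ has orthonormal columns and $T_i$ is square. Passing from $A$ to $A'$ changes the $i$th integrand of $f$ by
\[
\log\det(Q_i'^*e^{-\eta\Pi}Q_i')\le\tr(Q_i'^*e^{-\eta\Pi}Q_i'-I)=-(1-e^{-\eta})\tr(\Pi P_i^A).
\]
Since $1-e^{-\eta}\ge\eta-\eta^2/2$ and $0\le\tr(\Pi M_A)\le\sum_im_i$, we obtain
\[
f(A')-f(A)\le-(1-e^{-\eta})\tr(\Pi M_A)+\eta\tr\Pi\le-\eta(\delta+\epsilon/2).
\]
Iterating from $A_0=I$ gives matrices with $e^{-k\eta}I\preceq A_k^*A_k\preceq I$ and $f(A_k)\le-k\eta(\delta+\epsilon/2)$. This contradicts Claim~\ref{claim:slope}.
\end{proof}

\subsection{Step 3: Comparison with Random Scheduling}

We use the following consequence of Lieb's concavity theorem \cite[Lemma 3.4]{tropp}. If $Y_1,\ldots,Y_K$ are independent bounded random Hermitian matrices, then
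\begin{equation}\label{eq:lieb}
\E\tr\exp\Big(\sum_iY_i\Big)\le\tr\exp\Big(\sum_i\log\E e^{Y_i}\Big).
\end{equation}

\begin{lem}\label{lem:scalar}
For every ensemble there are $p_1,\ldots,p_n\in[0,1]^K$ such that
\[
\sum_tp_t=(m_1,\ldots,m_K),\qquad \sum_t\sL(p_t)\le r\le\rho\le\sum_t\sU(p_t).
\]
\end{lem}

\begin{proof}
Fix $\epsilon,\theta>0$, take $A$ from Lemma~\ref{lem:balance}, and write $P_i=P_i^A$ and $c=1-e^{-\theta}$. The kernel of $\sum_iP_i$ has dimension $n-\rank B_D$, and $e^{-\theta P_i}=I-cP_i$. Thus \eqref{eq:lieb} gives
\[
n-r\le\E\tr\exp\Big(-\theta\sum_iP_i\Big)\le\tr e^N,\qquad N=\sum_i\log(I-c\,\E P_i).
\]
Let $y_1,\ldots,y_n$ be an orthonormal eigenbasis of $N$, and set $p_{t,i}=y_t^*(\E P_i)y_t$. Then $p_{t,i}\in[0,1]$ and $\sum_tp_{t,i}=m_i$. Jensen's inequality, applied in an eigenbasis of $\E P_i$, gives
\[
y_t^*\log(I-c\,\E P_i)\,y_t\le\log(1-cp_{t,i}).
\]
Therefore
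\[
n-r\le\sum_t\exp(y_t^*Ny_t)\le\sum_t\prod_i(1-cp_{t,i}).
\]
Now let $\Pi$ project onto the span of those $y_t$ for which $\sum_ip_{t,i}>1$. Then
\[
\sum_t\sU(p_t)=\sum_im_i-\tr\big(\Pi(M_A-I)\big)\ge\rho-\epsilon .
\]
Let $\epsilon\to0$ and $\theta\to\infty$, and pass to a convergent subsequence of the arrays $(p_{t,i})$.
\end{proof}

By Lemma~\ref{lem:scalar}, there are $0\le\mu\le\nu\le1$ such that
\[
a_t=(1-\mu)\sL(p_t)+\mu\,\sU(p_t),\qquad b_t=(1-\nu)\sL(p_t)+\nu\,\sU(p_t)
\]
sum over $t$ to $r$ and $\rho$, respectively. The profile is the average of the points $(p_t,a_t,b_t)\in\mathcal A_K$. The convex hull of $\mathcal A_K$ is closed, so (C1) implies (C3).

\subsection{Step 4: The Digit Construction}

\begin{lem}\label{lem:digit}
For every rational $x\in[0,1]^K$, the three points
\[
(x,\sL(x),\sU(x)),\qquad(x,\sL(x),\sL(x)),\qquad(x,\sU(x),\sU(x))
\]
are profiles of offset ensembles. If $x_i=k_i/q$, one can take $n=q^K$.
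\end{lem}

\begin{proof}
Index the rows by $t=\sum_jt_jq^{j-1}$ with digits $t_j\in\{0,\ldots,q-1\}$. This identifies $\C^n$ with $(\C^q)^{\otimes K}$, and $\Lambda(z)$ with a tensor product of $K$ diagonal matrices. Take an MDS subspace $\cC_i\subseteq\C^q$ of dimension $k_i$, and let
\[
\cB_i=\C^q\otimes\cdots\otimes\cC_i\otimes\cdots\otimes\C^q,
\]
with $\cC_i$ in position $i$. For every offset, $\cV_i$ has the same form with some other subspace $\cC_i'$ of dimension $k_i$. The quotient of $\C^n$ by $\sum_i\cV_i$ is $\bigotimes_i(\C^q/\cC_i')$. Hence $r=n-\prod_i(q-k_i)=n\sL(x)$.

Place arcs $R_1,\ldots,R_K$ of lengths $k_1,\ldots,k_K$ end to end around $\mathbb Z_q$, and let
\[
X_i=\{t:t_1+\cdots+t_K\bmod q\in R_i\}.
\]
Every line in direction $i$ contains exactly $k_i$ points of $X_i$, so $X_i$ is a row basis of $\cB_i$. The union of the $X_i$ has size $n\sU(x)$, so $\rho\ge n\sU(x)$ by Lemma~\ref{lem:sparse} and \eqref{eq:bases}. Taking $\cS=0$ and $\cS=\C^n$ in \eqref{eq:rho} gives equality. This is the first point.

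If instead $\cB_i=\cS_{J_i}$, then $r=\rho=|\bigcup_iJ_i|$. The choices $J_i=\{t:t_i<k_i\}$ and $J_i=X_i$ give the other two points.
\end{proof}

Offset ensembles can be concatenated in time. On a block that starts at time $t_0$, the scaling is the scalar $z^{t_0}$ times a shorter $\Lambda(z)$. Thus $n$, $m_i$, $r$ and $\rho_{\rm sp}$ all add, and the set of limits in (C2) is convex. For fixed $x$, the three points of Lemma~\ref{lem:digit} are the vertices of the slice of $\mathcal A_K$ above $x$. Continuity in $x$ shows that (C3) implies (C2), and Theorem~\ref{thm:main} is proved.

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
Let $(x,a,b)\in\mathcal A_K$ and $s=\sum_ix_i$. The AM--GM inequality gives $a\ge1-(1-s/K)^K$. The right side is concave and increasing on $[0,K]$ and vanishes at $0$, so it is at least $(1-(1-1/K)^K)\min(1,s)$. This proves \eqref{eq:ratio} on $\mathcal A_K$, and hence on its convex hull.

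For $K=2$ we have $a-x_1\ge x_2(1-x_1)$ and $a-x_2\ge x_1(1-x_2)$. Therefore
\[
b-a\le\sU(x)-\sL(x)=\min\{x_1x_2,\,(1-x_1)(1-x_2)\}\le\sqrt{(a-x_1)(a-x_2)}.
\]
The geometric mean is concave, so this inequality also passes to the convex hull. The equality cases are the first point of Lemma~\ref{lem:digit}, with $x_i=1/K$ and with $x_1+x_2=1$, respectively.
\end{proof}

\section{Application to Topological Interference Management}

\subsection{System Model and Problem Overview}

There are $K$ transmitter--receiver pairs, and $I_j$ is the set of transmitters that interfere at receiver $j$. In a linear scheme, transmitter $i$ sends $m_i$ symbols $\mathbf s_i$ over $n$ slots through a precoder $B_i$ that does not depend on the channel realization. Receiver $j$ knows its channels and observes
\[
\mathbf y_j=\Lambda_{jj}B_j\mathbf s_j+\sum_{i\in I_j}\Lambda_{ij}B_i\mathbf s_i+\text{noise}.
\]
The scheme achieves the rates $d_i=m_i/n$ if, for every $j$, almost surely
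\begin{equation}\label{eq:decode}
\Lambda_{jj}\cB_j\cap\sum_{i\in I_j}\Lambda_{ij}\cB_i=\{0\}.
\end{equation}
The \emph{linear DoF region} is the closure of the set of achievable rate vectors. The \emph{linear symmetric DoF} is the largest $d$ for which $(d,\ldots,d)$ lies in it.

We compare three models. The $h_{ij}$ below are nonzero constants.
\begin{itemize}
\item \textbf{Fast fading:} all the gains have a joint density, as in \cite{source}.
\item \textbf{Offset fading:} $\Lambda_{ij}=h_{ij}\Lambda(z_{ij})$, with independent nonatomic $z_{ij}$ on the unit circle.
\item \textbf{Phase fading:} the gains of link $(i,j)$ are $h_{ij}$ times uniform phases, independent over links and slots.
\end{itemize}
Under phase fading we allow \emph{widely linear} schemes. Their symbols are real, the spans in \eqref{eq:decode} are taken over $\mathbb R$, and the rates are $m_i/(2n)$. In each model schemes can be concatenated and columns can be deleted, so the region is convex and closed under decreasing rates.

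Call a fading law \emph{separating} if the $\Lambda_{ij}$ are independent and each is a nonzero multiple of a copy of one separating random matrix. Converses for separating laws cover all three models. Under fast or offset fading the ranks almost surely take their generic values, so we may assume i.i.d.\ Rayleigh gains or uniform offsets. For phase fading, note that the real rank of a complex matrix $G$ is the complex rank of $\left[\begin{smallmatrix}G\\\bar G\end{smallmatrix}\right]$. A widely linear scheme is therefore a linear scheme on $2n$ rows with scalings $\diag(\Lambda_{ij},\bar\Lambda_{ij})$. These are separating: use $\diag(D,\bar D)$, where $D$ is unitary with distinct phases in $(0,\pi)$.

The next lemma turns \eqref{eq:two} into a statement about sets.

\begin{lem}\label{lem:align}
Consider a linear scheme with rates $d_i$ under a separating fading law.
\begin{enumerate}
\item[(a)] If $i\in I_j$, then $B_i$ and $B_j$ have disjoint row bases. If all users of a set $C$ interfere with one another, their precoders have pairwise disjoint row bases.
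\item[(b)] Let $u,v\in I_w$ be distinct, and put $\alpha=1-d_u-d_w$ and $\beta=1-d_v-d_w$. Then $\alpha,\beta\ge0$, and any row bases $X_u,X_v$ of $B_u,B_v$ satisfy
\begin{equation}\label{eq:overlap}
\frac{|X_u\cap X_v|}{n}\ge d_u+d_v+d_w-1-\sqrt{\alpha\beta}.
\end{equation}
Equivalently, $|X_u\triangle X_v|\le n(\sqrt\alpha+\sqrt\beta)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take independent copies $\Lambda_i$, $i\in C$, of the common scaling. By \eqref{eq:decode} at each receiver of $C$, almost surely each $\Lambda_j\cB_j$ meets the sum of the others trivially. So their concatenation has full column rank. A nonzero term in the Laplace expansion of a nonzero maximal minor gives disjoint row bases. The first assertion follows in the same way from receiver $j$ alone.

(b) The ensemble $[\Lambda_{uw}B_u\ \ \Lambda_{vw}B_v]$ has $\max(m_u,m_v)\le r\le n-m_w$. By \eqref{eq:bases}, Lemma~\ref{lem:sparse} and \eqref{eq:two},
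\[
|X_u\cup X_v|\le\rho\le r+\sqrt{(r-m_u)(r-m_v)}\le n\big(1-d_w+\sqrt{\alpha\beta}\big).\qedhere
\]
\end{proof}

\subsection{The ``Best'' Topologies Are Unchanged}

Call a user \emph{paired} if it is one of at least two interferers at some receiver. The \emph{reduced conflict graph} of \cite{source} has an arc $i\to j$ whenever $i$ is paired and $i\in I_j$. Under fast fading, half a linear DoF per user is achievable exactly when this graph is bipartite \cite{source}.

\begin{thm}\label{thm:half}
Under offset fading, and for widely linear schemes under phase fading, the linear symmetric DoF is at least $\frac12$ if and only if the reduced conflict graph is bipartite. If its underlying undirected graph has an odd cycle of length $\ell$, the linear symmetric DoF is at most $\frac12-\frac1{18\ell}$ under every separating law.
\end{thm}

\begin{proof}
We begin with the converse. After deleting columns, assume that all $m_i=m$, and let $\sigma=n-2m$. For each edge of the cycle, Lemma~\ref{lem:align}(a) gives disjoint row bases for its two ends. Each of these differs from the complement of the other in exactly $\sigma$ rows.

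Every vertex of the cycle has now received two row bases. If the vertex is paired, Lemma~\ref{lem:align}(b) puts both within distance $4\sigma$ of a fixed row basis of a partner, so they differ in at most $8\sigma$ rows. An unpaired vertex has no outgoing arcs, so both its neighbors on the cycle interfere at its receiver. Their bases differ in at most $4\sigma$ rows, and hence its own two bases differ in at most $6\sigma$ rows.

Going once around the cycle complements a set an odd number of times, with a total error of at most $9\ell\sigma$. A set differs from its complement in $n$ rows, so $n\le9\ell\sigma$. This gives $m/n\le\frac12-\frac1{18\ell}$.

For achievability we use the two-slot scheme of \cite{source}. Color the graph properly with the two slots. Each paired user transmits in the slot of its color, and every other user repeats its symbol in both. A receiver with two or more interferers sees none of them in the slot of its own color. A receiver with one interferer sees two vectors in $\C^2$. These are always independent if at least one of the two users is paired. If neither is, they are almost surely independent in both fading models.
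\end{proof}

\subsection{The Linear DoF Region for Cells with Exclusive Alignment Sets}

\begin{defn}
A \emph{cell topology} is built on a loopless multigraph $H$. Its vertices are disjoint sets of users, called \emph{cells}, and a receiver in a cell hears exactly the transmitters of that cell. Each edge $e=CC'$ designates users $u_e\in C$ and $v_e\in C'$, and adds a \emph{border user} $w_e$ outside all cells. The interferers of $w_e$ are $u_e$ and $v_e$, and $w_e$ interferes with nobody. No user is designated by two edges.
\end{defn}

One can think of $w_e$ as a low-power link on the border of two cells. Write
\[
\alpha_e=1-d_{u_e}-d_{w_e},\qquad\beta_e=1-d_{v_e}-d_{w_e},
\]
and let $E(O)$ be the set of edges with both ends in a set $O$ of cells.

\begin{thm}\label{thm:region}
Under offset fading, the linear DoF region of a cell topology consists of all $d\ge0$ that satisfy
\begin{equation}\label{eq:local}
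\sum_{i\in C}d_i\le1\ \text{ for every cell }C,\qquad\alpha_e,\beta_e\ge0\ \text{ for every edge }e,
\end{equation}
and, for every set $O$ of cells of odd cardinality,
\begin{equation}\label{eq:blossom}
\sum_{e\in E(O)}\Big[d_{u_e}+d_{v_e}+d_{w_e}-1-\sqrt{\alpha_e\beta_e}\Big]^+\le\frac{|O|-1}2 .
\end{equation}
These conditions are necessary for linear schemes under every separating law. Under fast fading, the linear DoF region is obtained by deleting the square-root terms.
\end{thm}

\begin{proof}
\emph{Converse.} By Lemma~\ref{lem:align}(a), choose row bases $X_i$ that are disjoint within each cell. This and Lemma~\ref{lem:align}(b) give \eqref{eq:local}. For each row $t$, the edges $e$ with $t\in X_{u_e}\cap X_{v_e}$ form a matching of $H$, so at most $(|O|-1)/2$ of them lie in $E(O)$. Averaging over $t$ and applying \eqref{eq:overlap} gives \eqref{eq:blossom}. Under fast fading $r=\rho$, so \eqref{eq:overlap} holds without the square root.

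\emph{Reduction to a schedule.} Let $d$ satisfy the conditions, and let $s_e$ be the summand in \eqref{eq:blossom}. We drop the subscript $e$ from $u,v,w$ when the edge is clear. Since $\alpha_e,\beta_e\ge0$, we have $s_e\le\min(d_u,d_v)$, so the $s_e$ at each cell sum to at most $1$. Edmonds' theorem \cite{edmonds} says that a nonnegative vector satisfying these degree bounds and the odd-set bounds is a convex combination of matchings. Thus $s$ lies in the matching polytope of $H$.

For $0\le s\le\min(x,y)$ define
\[
g(x,y,s)=1-x-y+s+\frac{(x-s)(y-s)}{x+y-2s},
\]
where the fraction is $0$ if $x=y=s$. This function is continuous. It is nondecreasing in $s$, since its derivative is $2(x-s)(y-s)/(x+y-2s)^2$. We claim that
\[
d_w\le g(d_u,d_v,s_e).
\]
Put $a=d_u-s_e$, $b=d_v-s_e$ and $\tau=d_u+d_v+d_w-1-s_e$. Then $\beta_e=a-\tau$ and $\alpha_e=b-\tau$, so the definition of $s_e$ gives $\tau\le\sqrt{(a-\tau)(b-\tau)}$. If $\tau>0$, squaring gives $\tau\le ab/(a+b)$, which is the claim. If $\tau\le0$, the claim is immediate.

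It therefore suffices to achieve the cell rates together with border rates at least $g(d_u,d_v,s_e)$. The cell rates and $s$ range over a rational polytope, so by continuity we may take them rational. The next lemma is proved in Appendix~\ref{app:schedule}.

\begin{lem}\label{lem:schedule}
There are an integer $Q$ and sets $J_i\subseteq[Q]$, one for each cell user, with the following properties.
\begin{enumerate}
\item[(i)] $|J_i|=Qd_i$, the sets in each cell are disjoint, and $|J_{u_e}\cap J_{v_e}|\ge Qs_e$ for every $e$.
\item[(ii)] Let $Z_C$ be the union of the sets $J_{u_e}\cap J_{v_e}$ over the edges at $C$. Call $e=CC'$ \emph{open} if $J_u\setminus J_v$ and $J_v\setminus J_u$ are both nonempty. Then every open edge satisfies $J_v\setminus J_u\subseteq Z_C$ and $J_u\setminus J_v\subseteq Z_{C'}$.
\end{enumerate}
\end{lem}

\emph{The precoders.} Use $Q!$ consecutive blocks of $Q$ slots, so that $n=Q\cdot Q!$. Label the blocks by the permutations $\pi$ of $[Q]$, and write $(\pi,t)$ for slot $t$ of block $\pi$. For $J\subseteq[Q]$ let
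\[
\tilde J=\{(\pi,t):\pi(t)\in J\}.
\]
A cell user that is not on an open edge takes $\cB_i=\cS_{\tilde J_i}$.

For an open edge, now put $a=|J_u\setminus J_v|$ and $b=|J_v\setminus J_u|$. For each $T\subseteq[Q]$ of size $a+b$, let $F_T=\{\pi:\pi(T)=J_u\triangle J_v\}$. The rectangles $F_T\times T$ partition $\tilde J_u\triangle\tilde J_v$. In such a rectangle, every line $\{\pi\}\times T$ contains $a$ points of $\tilde J_u$. By symmetry, every line $F_T\times\{t\}$ contains $b|F_T|/(a+b)$ points of $\tilde J_v$. Choose MDS subspaces $\cC_T\subseteq\C^T$ and $\cC_T'\subseteq\C^{F_T}$ of these two dimensions, and set
\begin{align*}
\cE_u&=\bigoplus_T\C^{F_T}\otimes\cC_T,&\cB_u&=\cS_{\tilde J_u\cap\tilde J_v}\oplus\cE_u,\\
\cE_v&=\bigoplus_T\cC_T'\otimes\C^T,&\cB_v&=\cS_{\tilde J_u\cap\tilde J_v}\oplus\cE_v .
\end{align*}
By the MDS property, restriction to the rows $\tilde J_u\setminus\tilde J_v$ is a bijection on $\cE_u$, and likewise for $v$. In particular $m_u=nd_u$ and $m_v=nd_v$.

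\emph{Decoding in a cell.} For $i\in C$ we can write $\cB_i=\cS_{\tilde J_i\cap\tilde Z_C}\oplus\cE_i$, where $\cE_i=\cS_{\tilde J_i\setminus\tilde Z_C}$ for users not on an open edge. By Lemma~\ref{lem:schedule}(ii), each $\cE_i$ is supported on $\tilde J_i\cup\tilde Z_C$. Its restriction to $\tilde J_i\setminus\tilde Z_C$ is injective. Invertible diagonal scalings preserve both properties.

Consider a linear relation among the scaled subspaces of the cell. Outside $\tilde Z_C$ the users have disjoint supports, so every $\cE_i$-component vanishes. The remaining components also have disjoint supports, so they vanish too. Hence \eqref{eq:decode} holds at every receiver of the cell.

\emph{Decoding at a border.} On a rectangle $F_T\times T$, the matrix $\Lambda(z)$ is a tensor product of two diagonal matrices. For all offsets, the scaled copies of $\cE_u$ and $\cE_v$ therefore meet there in dimension $ab|F_T|/(a+b)$. Since $\sum_T|F_T|=Q!$, the interference at receiver $w$ always has codimension
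\[
n\,g\big(d_u,d_v,|J_u\cap J_v|/Q\big)\ \ge\ n\,g(d_u,d_v,s_e).
\]
The same formula holds for an edge that is not open, where $ab=0$. Let $\cB_w$ be any complement of $\cB_u+\cB_v$. The three received subspaces span $\C^n$ when all offsets equal $1$, so they do so almost surely. This gives \eqref{eq:decode} at $w$.

Under fast fading, define $s_e$ without the square root and use the $Q$ slots of Lemma~\ref{lem:schedule}(i). Cell user $i$ transmits on $J_i$, and $w$ transmits outside $J_u\cup J_v$. This gives $w$ a rate of at least $1-d_u-d_v+s_e\ge d_w$.
\end{proof}

The simplest topologies on which \eqref{eq:blossom} matters are odd rings. In the \emph{$\ell$-ring}, $H$ is a cycle with edges $e\in\mathbb Z_\ell$ and the cells are $\{v_e,u_{e+1}\}$. It has $3\ell$ users.

\begin{cor}\label{cor:ring}
Let $\ell\ge3$ be odd. The linear symmetric DoF of the $\ell$-ring is $\frac12-\frac1{6\ell}$ under fast fading. It is $\frac12-\frac1{10\ell}$ under offset fading, and also for widely linear schemes under phase fading. Under offset fading the linear DoF region is not a polytope.
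\end{cor}

\begin{proof}
For equal rates $d$, condition \eqref{eq:local} says $d\le\frac12$. Each summand in \eqref{eq:blossom} is then at most $\frac12$, so only the set of all cells imposes a constraint. It reads $\ell(5d-2)\le(\ell-1)/2$, or $\ell(3d-1)\le(\ell-1)/2$ without the square roots. This gives the first two values and the converse for phase fading.

Next fix $x\in[0,1]$ and label the edges $0,\ldots,\ell-1$. Give $(u_e,v_e,w_e)$ the rates
\[
(x,1-x,y)\ \text{ for }e=0,\qquad(x,x,1-x)\ \text{ for odd }e,\qquad(1-x,1-x,x)\ \text{ for even }e\ne0 .
\]
The summands for $e\ne0$ form a convex combination of two matchings and total $(\ell-1)/2$. So this point lies in the region exactly when \eqref{eq:local} holds and the summand for $e=0$ vanishes. For $y\ge0$, this is equivalent to
\[
y\le x(1-x).
\]
A planar section of the region is thus bounded by a parabola.

It remains to give a scheme for phase fading. Over two slots, the pairs on odd edges use slot 1, the pairs on even edges $e\ne0$ use slot 2, and their border users take the opposite slot. Users $u_0$ and $v_0$ send $(\xi,\xi)$ and $(\zeta,\bar\zeta)$, with $\xi,\zeta\in\C$. Every cell can decode, because it contains a user that occupies only one slot. The interference at $w_0$ is
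\[
(a_1\xi+b_1\zeta,\ a_2\xi+b_2\bar\zeta),\qquad|a_1|=|a_2|,\quad|b_1|=|b_2| .
\]
It vanishes exactly when $\xi=-b_1\zeta/a_1$ and $\zeta=\frac{a_1b_2}{a_2b_1}\bar\zeta$. The coefficient in the last equation has modulus $1$, so the solutions form a real line. The interference therefore has real dimension $3$. It projects onto slot 2, so it meets $\C\times\{0\}$ in a real line. User $w_0$ sends one real symbol in slot 1, and its independent phase almost surely keeps it off that line. Thus $w_0$ has rate $\frac14$ and every other user has rate $\frac12$.

Averaging over rotations of the ring gives rates $(\frac12,\frac12-\frac1{4\ell})$ to the cell users and the border users, respectively. A second scheme activates the pairs on a maximum matching and the border users on all other edges. Averaged over rotations, it gives $(\frac12-\frac1{2\ell},\frac12+\frac1{2\ell})$. Mixing the two schemes in the ratio $4:1$ gives every user $\frac12-\frac1{10\ell}$.
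\end{proof}

\begin{remk}
The value $\frac12-\frac1{6\ell}$ is the odd-cycle bound of Davoodi and Jafar \cite[Theorem 1]{dj}, which they prove for arbitrary codes over real channels with bounded densities. Corollary~\ref{cor:ring} shows that this bound does not extend to all memoryless fading laws. On the $3$-ring, gains of constant modulus and i.i.d.\ uniform phase allow $\frac7{15}>\frac49$. Constant channels allow $\frac12$ on every ring \cite{jafar}, so offset fading lies strictly between the two classical models.
\end{remk}

\section{Conclusion}

Dependence among the row scalings allows rank loss that no fixed subspace explains. For independently scaled matrices we determined the exact range of this loss, and showed that one frequency offset per matrix realizes all of it. The two-user case was enough to show that offsets preserve the half-DoF topologies and to find the linear DoF region of every cell topology. We do not know whether nonlinear codes can exceed that region, or whether Theorem~\ref{thm:main}(C3) constrains ensembles over finite fields, where Steps 2 and 3 are unavailable.

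\appendices

\section{Proof of Claim~\ref{claim:slope}}\label{app:slope}

Write
\[
A_k^*A_k=W_k\diag\big(e^{-\lambda_kh_1^{(k)}},\ldots,e^{-\lambda_kh_n^{(k)}}\big)W_k^*,
\]
with $W_k$ unitary and $h^{(k)}\in[0,1]^n$. Pass to a subsequence that realizes the lower limit and along which $W_k\to W$ and $h^{(k)}\to h$. For $\theta\in[0,1]$, let $\cT_\theta$ be the span of the columns $t$ of $W$ with $h_t>\theta$. These subspaces are deterministic, and
\begin{equation}\label{eq:det}
-\frac1{\lambda_k}\log\det(A_k^*A_k)\longrightarrow\sum_th_t=\int_0^1\dim\cT_\theta\,d\theta .
\end{equation}

Fix $i$ and a realization of $Q_i$. Choose a row basis $X$ of $W^*Q_i$ greedily, in increasing order of $h_t$. The rows with $h_t\le\theta$ have rank $m_i-\dim(\cV_i\cap\cT_\theta)$, and $X$ contains exactly that many of them. Hence
\[
\sum_{t\in X}h_t=\int_0^1|\{t\in X:h_t>\theta\}|\,d\theta=\int_0^1\dim(\cV_i\cap\cT_\theta)\,d\theta .
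\]
Keeping one term of the Cauchy--Binet formula gives
\[
\det(Q_i^*A_k^*A_kQ_i)\ge\big|\det(W_k^*Q_i)_{X,*}\big|^2\exp\Big(-\lambda_k\sum_{t\in X}h_t^{(k)}\Big),
\]
where the subscript selects the rows in $X$. The minor on the right tends to a nonzero limit, so
\[
\liminf_k\frac1{\lambda_k}\log\det(Q_i^*A_k^*A_kQ_i)\ge-\int_0^1\dim(\cV_i\cap\cT_\theta)\,d\theta .
\]
The quantities under the lower limit are at least $-m_i$, so Fatou's lemma applies. Together with \eqref{eq:det}, it gives
\[
\liminf_k\frac{f(A_k)}{\lambda_k}\ge\int_0^1\Big(\dim\cT_\theta-\sum_i\E\dim(\cV_i\cap\cT_\theta)\Big)d\theta\ge-\delta .
\]

\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

A rational point of the matching polytope is a rational convex combination of matchings. Choose $Q$ so that all $Qd_i$ are integers and $s$ is the average of $Q$ matchings. Put $t$ into $J_{u_e}$ and $J_{v_e}$ whenever $e$ belongs to the $t$th matching. The sets in each cell are then disjoint. Since $s_e\le\min(d_{u_e},d_{v_e})$ and $\sum_{i\in C}d_i\le1$, they can be enlarged disjointly to the sizes $Qd_i$. So families satisfying (i) exist. Choose one that maximizes $\sum_e|J_{u_e}\cap J_{v_e}|$.

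Let $e=CC'$ be open, with $u\in C$ and $v\in C'$. The sets of $C'$ are disjoint and $v$ is designated by $e$ alone, so $J_v\cap Z_{C'}=J_u\cap J_v$. Suppose that some $t\in J_u\setminus J_v$ lies outside $Z_{C'}$. Pick $t'\in J_v\setminus J_u$, which also lies outside $Z_{C'}$, and exchange $t$ and $t'$ in all the sets of the cell $C'$. Sizes and disjointness are preserved. The exchange fixes $Z_{C'}$ pointwise, so no intersection along an edge loses an element, while $J_u\cap J_v$ gains $t$. This contradicts maximality. Hence $J_u\setminus J_v\subseteq Z_{C'}$, and the other inclusion follows by symmetry.

\end{document}
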